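# A short convergence proof for the approximate lower order penalty approach to second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hao, Nguyen and Chen approximate a second-order cone linear complementarity problem by smoothed penalty equations with power $\sigma\in(0,1]$ and penalty parameter $\alpha\ge 1$. Their main theorem states that the error is $O(\alpha^{-1/\sigma})$ if the matrix is positive definite (not necessarily symmetric) and the smoothing parameter is small enough in terms of $\alpha$. We derive this theorem from a single inequality for a truncated residual. The proof needs no preliminary bound on the penalized solution or on its infeasibility. Under the same assumptions on the matrix and the smoothing kernel, it gives an explicit constant, an explicit threshold for the smoothing parameter, and an error bound for every positive value of that parameter.

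**Keywords** Second-order cone · Linear complementarity problem · Lower order penalty · Error bound

**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for a vector $x$ with

$$x\in\mathcal K,\qquad Ax-b\in\mathcal K,\qquad x^T(Ax-b)=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ with $n_1+\cdots+n_r=n$, and

$$\mathcal K^{m}=\{(s,v)\in\mathbb R\times\mathbb R^{m-1}\mid \|v\|\le s\},\qquad \mathcal K^1=\mathbb R_+ .$$

Problems of this kind have been treated by interior-point methods [1], smoothing methods [4] and matrix splitting [7], among others. We are concerned with power penalty methods, which Wang and Yang [12] analyzed for the nonnegative orthant and Hao, Wan and Chi [6] for a single second-order cone. Hao, Nguyen and Chen [5] allowed a product of cones and smoothed the penalty term. This leads to the lower order penalty equations (LOPEs)

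$$Ax-\alpha\,\Phi^-(\mu,x)^\sigma=b, \tag{2}$$

where $\alpha\ge1$, $\sigma\in(0,1]$, $\mu>0$, and $\Phi^-(\mu,x)^\sigma$ is defined in Sect. 3. Their main result [5, Theorem 4.1] is that, for positive definite $A$ and sufficiently small $\mu$, the solutions of (1) and (2) are within distance $C\alpha^{-1/\sigma}$. Nguyen, Alcantara, Hao and Chen [10] later obtained convergence of a smoothing penalty approach for nonlinear problems with a uniform Cartesian-type property. Only the abstract of [10] was available to us, so our comparison of proofs is with [5].

The proof in [5] builds on [6,12] and has three stages. It bounds the penalized solution [5, Proposition 4.1], then bounds its smoothed and unsmoothed negative parts [5, Proposition 4.2 and Remark 4.1], and finally inserts these bounds into a variational inequality. The first and last stages each distinguish three positions of every block relative to its cone. The proof of the middle proposition is omitted there, with a reference to the technique of [6].

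In this paper, we remove the first two stages and replace the third by a sign check on real numbers. We start from the classical natural residual error bound of Pang [11]; see also [3, Theorem 2.3.3] and the conic version in [8, Theorem 4.5]. We do not invoke that bound, but our final inequality is the one used to prove it. What we add is to truncate the spectral values of the residual from below. The truncated residual is small by construction, and the penalty equations show that the truncation preserves the inequality we need. We know of no earlier use of this device for (2).

Sections 2 and 3 recall the spectral decomposition and the smoothed penalty term. Section 4 contains the proof. Section 5 gives two examples on the form of the theorem, and Sect. 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $[t]_-=\max\{0,-t\}$ for $t\in\mathbb R$.

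## 2 Preliminary results

The set $\mathcal K$ is a closed convex cone. The Cauchy–Schwarz inequality, applied in each block, gives

$$p^Tq\ge0\qquad\text{for all }p,q\in\mathcal K. \tag{3}$$

A block $(s,v)\in\mathbb R\times\mathbb R^{m-1}$ with $m\ge2$ has the standard spectral decomposition [4]

$$(s,v)=(s-\|v\|)\cdot\tfrac12(1,-\bar v)+(s+\|v\|)\cdot\tfrac12(1,\bar v),$$

where $\bar v$ is a unit vector with $v=\|v\|\bar v$. The two vectors $\frac12(1,\pm\bar v)$ lie in $\mathcal K^m$, are orthogonal, and have squared norm $\frac12$. A one-dimensional block is decomposed as $s=s\cdot1$.

Padding these vectors with zeros and listing the terms of all blocks together, we write any $x\in\mathbb R^n$ as

$$x=\sum_j\lambda_ju_j,\qquad u_j\in\mathcal K\ \text{pairwise orthogonal},\qquad \|u_j\|^2\ge\tfrac12,\qquad \sum_j\|u_j\|^2=r. \tag{4}$$

## 3 Smoothed penalty term with power

As in [5], let $d\ge0$ be a piecewise continuous kernel with

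$$\int_{\mathbb R}d(s)\,ds=1,\qquad D:=\int_{\mathbb R}|s|\,d(s)\,ds<\infty .$$

For $\mu>0$, $\sigma\in(0,1]$ and $x$ decomposed as in (4), define

$$\phi^-(\mu,t)=\int_{\mathbb R}[t-\mu s]_-\,d(s)\,ds,\qquad \Phi^-(\mu,x)^\sigma=\sum_j\phi^-(\mu,\lambda_j)^\sigma u_j .$$

These are definitions (10) and (26) of [5], with the integration variable rescaled. The construction, and estimates of the following type, are due to Chen and Mangasarian [2].

**Lemma 3.1** *For all $\mu>0$ and $t\in\mathbb R$, we have $\phi^-(\mu,t)\ge0$ and $|\phi^-(\mu,t)-[t]_-|\le D\mu$.*

*Proof* Integrate $[t-\mu s]_-\ge0$ and $\big|[t-\mu s]_--[t]_-\big|\le\mu|s|$ against $d(s)\,ds$. □

## 4 Penalty equations and convergence analysis

Our hypothesis on the matrix is the same as in [5].

**Assumption 4.1** There is $a_0>0$ such that $z^TAz\ge a_0\|z\|^2$ for all $z\in\mathbb R^n$.

Let $x^*$ solve (1) and let $x_{\mu,\alpha}$ solve (2). Both exist and are unique; this is recalled in Remark 4.2 and plays no part in the estimates. We put

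$$M:=\sqrt2\,\big(1+\|A\|/a_0\big)\|b\| .$$

**Proposition 4.1** *Suppose that Assumption 4.1 holds and $d$ is as in Sect. 3. For all $\alpha\ge1$, $\sigma\in(0,1]$ and $\mu>0$,*

$$\|x_{\mu,\alpha}-x^*\|\le\frac{\sqrt r\,\|I+A\|}{a_0}\,\varepsilon,\qquad\text{where}\quad \varepsilon:=\max\Big\{\alpha(D\mu)^\sigma,\ (M/\alpha)^{1/\sigma}+D\mu\Big\}. \tag{5}$$

*Proof* Decompose $x:=x_{\mu,\alpha}$ as in (4), and put $y=Ax-b$ and $y^*=Ax^*-b$. From $a_0\|x^*\|^2\le (x^*)^TAx^*=b^Tx^*$ we get $\|x^*\|\le\|b\|/a_0$, so $\sqrt2\|y^*\|\le M$. Hence, by (3) and (4),

$$\eta_j:=u_j^Ty^*/\|u_j\|^2\in[0,M].$$

Equation (2) says that $y=\sum_j\gamma_ju_j$ with $\gamma_j:=\alpha\phi^-(\mu,\lambda_j)^\sigma\ge0$. Lemma 3.1 and the choice of $\varepsilon$ give

$$\lambda_j\ge0\ \Longrightarrow\ \gamma_j\le\varepsilon,\qquad\qquad \lambda_j\le-\varepsilon\ \Longrightarrow\ \gamma_j\ge M. \tag{6}$$

Let $\omega_j$ be the point of the interval $[-\varepsilon,\gamma_j]$ nearest to $\lambda_j$, and form the truncated residual $w$:

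$$\omega_j=\max\{-\varepsilon,\min\{\lambda_j,\gamma_j\}\},\qquad w=\sum_j\omega_ju_j .$$

The first implication in (6) gives $|\omega_j|\le\varepsilon$, so $\|w\|\le\sqrt r\,\varepsilon$. Since $\omega_j\le\gamma_j$, we also have $y-w\in\mathcal K$. Thus $(x^*)^T(y-w)\ge0=(x^*)^Ty^*$, and

$$
\begin{aligned}
(x-w-x^*)^T(y-w-y^*)&\le(x-w)^T(y-w-y^*)\\
&=\sum_j(\lambda_j-\omega_j)(\gamma_j-\omega_j-\eta_j)\|u_j\|^2 .
\end{aligned}\tag{7}
$$

No term of this sum is positive. If $\lambda_j>\omega_j$, then $\omega_j=\gamma_j$ and the second factor is $-\eta_j\le0$. If $\lambda_j<\omega_j$, then $\omega_j=-\varepsilon$ and, by (6), the second factor is at least $M+\varepsilon-\eta_j\ge0$.

With $z=x-x^*$ we have $y-y^*=Az$, so we have shown that $(z-w)^T(Az-w)\le0$. Therefore

$$a_0\|z\|^2\le z^TAz\le w^T(I+A)z-\|w\|^2\le\sqrt r\,\varepsilon\,\|I+A\|\,\|z\|,$$

which gives (5). □

The main theorem of [5] follows at once, with "sufficiently small $\mu$" made explicit.

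**Theorem 4.1** *Suppose that Assumption 4.1 holds and $d$ is as in Sect. 3. Let $\alpha\ge1$, $\sigma\in(0,1]$ and $0<\mu\le D^{-1}\alpha^{-(1+\sigma)/\sigma^2}$. Then*

$$\|x^*-x_{\mu,\alpha}\|\le\frac{C}{\alpha^{1/\sigma}},\qquad C=\frac{\sqrt r\,\|I+A\|}{a_0}\big(1+M^{1/\sigma}\big).$$

*The positive constant $C$ is determined by $A$, $a_0$, $b$, $r$ and $\sigma$. In particular, it is independent of $x^*$, $x_{\mu,\alpha}$, $\mu$ and $\alpha$.*

*Proof* The condition on $\mu$ is equivalent to $\alpha(D\mu)^\sigma\le\alpha^{-1/\sigma}$. Since $\alpha\ge1$, it also gives $D\mu\le\alpha^{-1/\sigma}$. Hence $\varepsilon\le(1+M^{1/\sigma})\alpha^{-1/\sigma}$ in (5). □

**Remark 4.1** Without the truncation at $-\varepsilon$, the vector $w$ would be the natural residual $x-\Pi_{\mathcal K}(x-y)$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. To bound it, one would have to know how negative the $\lambda_j$ can be, which is the purpose of the first two stages in [5]. In (7), a spectral value below $-\varepsilon$ contributes a nonpositive term whatever its size. The infeasibility estimate of [5, Remark 4.1] is now a consequence of the theorem, because $\operatorname{dist}(x_{\mu,\alpha},\mathcal K)\le\|x_{\mu,\alpha}-x^*\|$.

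**Remark 4.2** Unique solvability of (1) and (2) is quoted in [5] from the literature. For completeness, we deduce it from the following standard result [3, Theorem 2.3.3]. If $S\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:S\to\mathbb R^n$ is continuous and strongly monotone, then exactly one $x\in S$ satisfies $(p-x)^TF(x)\ge0$ for all $p\in S$.

Taking the self-dual cone $S=\mathcal K$ and $F(x)=Ax-b$ settles (1). For (2), take $S=\mathbb R^n$ and $F(x)=Ax-b-\alpha G(x)$, where $G(x)=\Phi^-(\mu,x)^\sigma$. The function $g=\phi^-(\mu,\cdot)^\sigma$ is continuous and nonincreasing. The map $G$ is continuous, since in each block the coefficient $\frac12\big(g(s+\|v\|)-g(s-\|v\|)\big)$ of $\bar v$ tends to zero with $v$.

It remains to see that $-G$ is monotone, a known property of such maps (see [9] for the locally Lipschitz case). Two decompositions $x=\sum_j\lambda_ju_j$ and $x'=\sum_k\lambda_k'u_k'$ from Sect. 2 satisfy $\sum_ju_j=\sum_ku_k'$. The double sum familiar from the proof of Klein's trace inequality, together with (3), then gives

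$$(x-x')^T\big(G(x)-G(x')\big)=\sum_{j,k}(\lambda_j-\lambda_k')\big(g(\lambda_j)-g(\lambda_k')\big)\,u_j^Tu_k'\le0 .$$

## 5 Examples

In both examples $n=1$, $\mathcal K=\mathbb R_+$ and $A=1$. The first shows that the exponent $1/\sigma$ cannot be increased in general.

**Example 5.1** Let $b=-1$, so that $x^*=0$. Let $d$ be the indicator function of $[-1,0]$, which is the kernel $d_4$ of [5]. Then $0\le\phi^-(\mu,t)\le[t]_-$, so (2) forces $x_{\mu,\alpha}=-\tau$ with $\tau>0$ and $1-\tau\le\alpha\tau^\sigma$. Either $\tau\ge\frac12$ or $\alpha\tau^\sigma\ge\frac12$. In both cases

$$|x_{\mu,\alpha}-x^*|\ge(2\alpha)^{-1/\sigma}\qquad\text{for every }\mu>0 .$$

The threshold for $\mu$ in Theorem 4.1 depends on $\alpha$, as does the unspecified threshold in the proof of [5, Theorem 4.1]. The second example shows that this cannot be avoided in general.

**Example 5.2** Let $b=0$, so that $x^*=0$. Let $d$ be positive everywhere, as the kernels $d_1$ and $d_3$ of [5] are. Then $\phi^-(\mu,\cdot)$ is positive and nonincreasing, and (2) reads $x=\alpha\phi^-(\mu,x)^\sigma$. For any fixed $\mu>0$, it follows that $x_{\mu,\alpha}>1$ as soon as $\alpha>\phi^-(\mu,1)^{-\sigma}$.

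## 6 Conclusions

For a positive definite matrix, an arbitrary product of second-order cones, and every kernel admitted in [5], the convergence theorem for the LOPEs (2) follows from the single inequality (7). The argument gives the error bound (5) for every $\mu>0$. It gives the rate $O(\alpha^{-1/\sigma})$, with an explicit constant, whenever $\mu\le D^{-1}\alpha^{-(1+\sigma)/\sigma^2}$.
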